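# Correlated Initialization Makes Wide Normalization-Free Transformers with Uniform Attention Critical: A Sharp Trade-off with Token Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

When LayerNorm is replaced by a tanh-like function, the averaged partial Jacobian norm (APJN) of a transformer with $B$ independently initialized blocks grows as $e^{\Theta(\sqrt B)}$. We determine how far this law can be improved by correlating the Gaussian weights nonnegatively across blocks, leaving the architecture and the distribution of each block unchanged. We work at infinite width, with uniform attention, ReLU MLPs and permutation-symmetric Gaussian inputs. Suppose the cosine similarity between tokens must stay at most $1-z$ in every block. For large $B$, the smallest achievable APJN is then

$$\exp\Big(\Theta\big(\log B+z^{1/4}\log^{3/2}B\big)\Big),$$

uniformly for $z$ between zero and a positive constant. Thus constant token separation throughout the network costs $e^{\Theta(\log^{3/2}B)}$, and a polynomial APJN is achievable exactly when $z=O(\log^{-2}B)$. We also construct an initialization with a polynomial APJN and constant separation at the output. Every nonnegatively correlated initialization with these two properties must bring the tokens close to collapse at an intermediate depth.

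## 1 Introduction

A deep network at initialization should meet two requirements: gradients should be amplified only moderately, and distinct inputs should remain distinguishable. The first can be quantified by the APJN, whose power-law growth with depth is called *critical* (Doshi et al., 2023). In a transformer, failure of the second appears as *rank collapse*, in which the token vectors align (Noci et al., 2022).

Dynamic Tanh (DyT) and Dynamic erf (Derf) replace LayerNorm with a saturating elementwise function (Zhu et al., 2025; Chen et al., 2025). Alekseev (2026) compares these architectures with pre-LayerNorm (pre-LN) under uniform attention and finds that each meets one requirement. Pre-LN is critical, but its tokens align at a polynomial rate. DyT and Derf keep tokens apart, but their APJN is a stretched exponential. This *subcritical* law was first found for tanh residual networks by Yang and Schoenholz (2017), who also discuss a tension between gradient growth and input separation.

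These analyses draw the blocks independently. Correlated initializations have been studied for residual networks whose branches shrink with depth (Marion et al., 2022; Benning et al., 2026). Two-time covariance equations for tied weights appear in Yang (2019a) and Muça Cirone et al. (2023). We ask an extremal question: if every DyT or Derf block keeps its standard distribution, how small can correlations between blocks make the APJN, and what happens to the tokens?

We answer it for nonnegative correlations, in the infinite-width, uniform-attention setting of Alekseev (2026). We prove a lower bound for all such initializations and match it, up to a constant factor in the logarithm of the APJN, with an explicit construction. At constant token separation, $\sqrt B$ improves to $\log^{3/2}B$ and no further. If constant separation is required only at the output, the network can be made critical. The bounds hold for every context size $n\ge2$ and include the cross-positional Jacobian terms.

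Section 2 fixes the model. Section 3 states the recurrences and the main results and explains the mechanism. The proofs are in the appendix.

## 2 Background and Setup

### 2.1 Transformer

There are $n\ge2$ tokens of width $d$. For $b=0,\dots,B-1$, block $b$ computes

$$
\mathbf y_i^b=\mathbf x_i^b+W_O^bW_V^b\,\frac1n\sum_{j=1}^n\phi(\mathbf x_j^b),\qquad
\mathbf x_i^{b+1}=\mathbf y_i^b+W_2^b\,\mathrm{ReLU}\big(W_1^b\phi(\mathbf y_i^b)\big).
$$

Attention is uniform, which is exact when the query weights are zero. The entries of $W_O,W_V\in\mathbb R^{d\times d}$, $W_1\in\mathbb R^{4d\times d}$ and $W_2\in\mathbb R^{d\times4d}$ have variances $\sigma_O^2/d$, $\sigma_V^2/d$, $\sigma_1^2/d$ and $\sigma_2^2/(4d)$. Put $m=\sigma_1^2\sigma_2^2/2>0$ and $\sigma_{OV}=\sigma_O\sigma_V\ge0$.

### 2.2 DyT/Derf

The elementwise function $\phi$ is the same in all blocks. We assume that it is odd and $C^1$, that $\phi(+\infty)=1$, and that $0<\phi'(x)\le Ce^{-c|x|}$. Both $\tanh(\alpha x)$ and $\mathrm{erf}(\alpha x)$ qualify for every fixed $\alpha>0$.

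### 2.3 Signal Propagation at Initialization

**Assumption 2.1 (Inputs and admissible initializations).**

1. *Inputs.* The feature coordinates of the input are i.i.d. centered Gaussian vectors indexed by tokens, independent of the weights. Each token has variance $q^0$, and distinct tokens have covariance $p^0$, where $0\le p^0<q^0$.
2. *Weights.* The four families $W_O,W_V,W_1,W_2$ are independent. Within a family, the sequences $(W^0_{\mu\mu'},\dots,W^{B-1}_{\mu\mu'})$ are centered Gaussian and i.i.d. over matrix positions $(\mu,\mu')$. Their $B\times B$ correlation matrices $\rho_O,\rho_V,\rho_1,\rho_2$ have nonnegative entries.
3. *Width.* The limit $d\to\infty$ is taken with $B$ and $n$ fixed.

We call a choice of the four correlation matrices an *admissible initialization*. It may depend on $B$. Independent blocks and arbitrary patterns of weight sharing across blocks are admissible. In all cases, a single block has exactly the standard distribution.

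### 2.4 Averaged Partial Jacobian Norm and Token Separation

Define

$$
\mathscr J_b=\lim_{d\to\infty}\frac1{nd}\,\mathbb E\Big\|\frac{\partial\mathbf x^b}{\partial\mathbf x^0}\Big\|_F^2,\qquad
Q_b=\lim_{d\to\infty}\frac{\mathbb E\,|\mathbf x_1^b|^2}{d},\qquad
P_b=\lim_{d\to\infty}\frac{\mathbb E\,\mathbf x_1^b\cdot\mathbf x_2^b}{d}.
$$

Jacobians are computed by the chain rule with $\mathrm{ReLU}'=\mathbf 1_{(0,\infty)}$. Set $D_b=Q_b-P_b$. The *token separation* $z_b=D_b/Q_b$ is one minus the cosine similarity.

**Notation.** Positive constants $c,C$, and the constants implicit in $\asymp$, depend only on $\phi,m,\sigma_{OV},q^0,p^0$. For scalar random variables, $\|\cdot\|$ and $\angle$ denote the norm and angle in $L^2$. An omitted token index is $1$.

## 3 Theory of Signal Propagation

### 3.1 Covariance Recurrence Relations and APJN

With correlated weights, the recurrences involve pairs of blocks. Let

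$$\kappa(r)=\frac1\pi\Big(\sqrt{1-r^2}+r(\pi-\arccos r)\Big).$$

We have $\kappa(0)=1/\pi$, and on $[0,1]$ we have $\kappa(r)\ge r$ and $\tfrac12\le\kappa'(r)\le1$. The following is an application of the master theorem of Yang (2019b).

**Result 3.1 (Two-block recurrences).** Under Assumption 2.1, the limits above exist. They are described by centered jointly Gaussian scalars

$$
y_i^b=x_i^b+A^b,\quad x_i^{b+1}=y_i^b+M_i^b,\qquad
w_i^b=v_i^b+\dot A^b,\quad v_i^{b+1}=w_i^b+\dot M_i^b,
$$

with $Q_b=\|x^b\|^2$, $P_b=\mathbb E x_1^bx_2^b$ and $\mathscr J_b=\|v^b\|^2$. The six families $x^0,A,M,v^0,\dot A,\dot M$ are independent, $x^0$ has the input covariance, and $\mathbb Ev_i^0v_j^0=\mathbf 1_{i=j}$.

Write $f_b=\|\phi(y^b)\|$ and $r=\mathbb E[\phi(y_i^b)\phi(y_j^{b'})]/(f_bf_{b'})$, and evaluate each $\rho$ at $(b,b')$. Then

$$
\begin{aligned}
\mathbb EA^bA^{b'}&=\sigma_{OV}^2\rho_O\rho_V\,n^{-2}\textstyle\sum_{i,j}\mathbb E[\phi(x_i^b)\phi(x_j^{b'})],\\
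\mathbb EM_i^bM_j^{b'}&=m\rho_2f_bf_{b'}\,\kappa(\rho_1r),\\
\mathbb E\dot A^b\dot A^{b'}&=\sigma_{OV}^2\rho_O\rho_V\,n^{-2}\textstyle\sum_{i,j}\mathbb E[\phi'(x_i^b)\phi'(x_j^{b'})]\,\mathbb E[v_i^bv_j^{b'}],\\
\mathbb E\dot M_i^b\dot M_j^{b'}&=m\rho_1\rho_2\,\kappa'(\rho_1r)\,\mathbb E[\phi'(y_i^b)\phi'(y_j^{b'})]\,\mathbb E[w_i^bw_j^{b'}].
\end{aligned}\tag{1}
$$

Our construction rests on a difference between the second and fourth lines. Suppose two blocks share $W_2$ and have independent $W_1$. Their outputs are correlated, because $\kappa(0)>0$, but their Jacobian increments are uncorrelated.

For example, sharing only $W_2$ across all blocks gives $Q_B\asymp B^2$ and a polynomial APJN (Appendix C.1). It also gives $z_B\le CB^{-2}\log^2B$, so the tokens collapse. The APJN should therefore be optimized under a constraint on separation.

### 3.2 APJN vs. Token Separation: Asymptotic Behavior

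**Result 3.2 (Sharp trade-off).** Under Assumption 2.1, there are constants $z_*,B_0,c,C>0$ such that the following holds for all $n\ge2$, $B\ge B_0$ and $0\le z\le z_*$.

(a) Every admissible initialization with $\min_{b\le B}z_b\ge z$ satisfies
$$\log\mathscr J_B\ge c\big(\log B+z^{1/4}\log^{3/2}B\big).$$

(b) Some admissible initialization with $\min_{b\le B}z_b\ge z$ satisfies
$$\log\mathscr J_B\le C\big(\log B+z^{1/4}\log^{3/2}B\big).$$

Part (a) holds for all $z\le1$.

**Result 3.3 (Criticality with separated outputs).** Under Assumption 2.1, for every $B\ge B_0$ there is an admissible initialization with

$$\mathscr J_B\le B^C,\qquad z_B\ge c,\qquad \min_{b\le B}z_b\ge\frac{c}{\log^2B}.$$

Conversely, every admissible initialization with $\mathscr J_B\le B^K$ has $\min_{b\le B}z_b\le CK^4/\log^2B$.

The upper bounds also apply to the APJN between any two blocks, including the backward APJN (Appendix A.2). The table collects the regimes.

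| DyT/Derf initialization | Order of $\log\mathscr J_B$ | Smallest separation | Output separation |
|---|---|---|---|
| Independent blocks | $\sqrt B$ | $\asymp1$ | $\asymp1$ |
| Result 3.2 with $z=z_*$ | $\log^{3/2}B$ | $\asymp1$ | $\asymp1$ |
| Result 3.3 | $\log B$ | $\asymp\log^{-2}B$ | $\asymp1$ |
| Only $W_2$ shared | $\log B$ | $O(B^{-2}\log^2B)$ | $O(B^{-2}\log^2B)$ |

**Origin of the exponents.** Suppose $\sqrt{Q_b}$ grows from $R$ to $2R$ over $T$ blocks. The blocks individually add order $T/R$ to $\log\mathscr J$. For token differences to keep pace, the sum $\Lambda^2$ of $\rho_1\rho_2$ over pairs of these blocks must be at least of order $\sqrt z\,R^2$. This correlation adds order $\Lambda^2/(TR)$ at each of about $\log R$ dyadic lags. The cost of one doubling is therefore at least of order

$$\frac TR+\sqrt z\,\frac RT\log R\ \ge\ 2z^{1/4}\sqrt{\log R},$$

and there are order $\log B$ doublings. Appendix B makes this argument precise. A related logarithm occurs in the large-gain Lyapunov exponent of random recurrent networks (Sompolinsky et al., 1988).

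**The construction.** About one block in every $\sqrt{\log B}$ uses a common MLP. These *tied* blocks separate the tokens. The remaining *carrier* blocks have independent $W_1$ and correlated $W_2$.

The carriers produce a steady drift, which sets the growth of $Q_b$, and a fluctuating drift of speed $\Theta(1)$. The fluctuating drift moves coordinates quickly through the region where $\phi'$ is large, while changing the direction of the residual stream very little. This resembles dither in nonlinear control (Zames and Shneydor, 1976). The attention weights remain independent.

## 4 Conclusion

In the model studied here, subcriticality of DyT and Derf depends on the independence of the blocks. Nonnegative correlations can remove it without changing the distribution of any block. The least possible value of $\log\mathscr J_B$ is determined, up to constants, by how closely the tokens may align along the way.

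**Limitations.** The results concern initialization at infinite width with uniform attention. We make no claim about training and report no experiments. The lower bound does not cover negative correlations, or values of $\alpha$ and weight variances that change with depth. The construction uses the nonzero mean of ReLU, depends on $B$, and makes $Q_B$ quadratic in $B$ up to logarithmic factors. Constants are not optimized, so the power-law exponent may be much larger than that of pre-LN.

# Appendix

Appendix A proves Result 3.1 and the estimates used throughout. Appendix B proves the lower bounds. Appendix C constructs and analyzes the initializations.

## A Covariance Propagation

### A.1 Proof of Result 3.1

We use the following case of Theorem 5.4 of Yang (2019b). Consider a fixed finite computation on vectors in $\mathbb R^d$ whose input coordinates are i.i.d. centered Gaussian vectors. It may use linear combinations, polynomially bounded coordinatewise functions, and independent matrices with i.i.d. $\mathcal N(0,\sigma^2/d)$ entries. Matrices may be reused but not transposed.

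Then the coordinate average of any polynomially bounded function of the inputs and matrix products converges almost surely to its expectation under a centered Gaussian law. In this law, $\mathrm{Cov}(Wg,Wg')=\sigma^2\mathbb E[gg']$. Products with different matrices are independent of each other and of the inputs.

To apply the theorem, split $W_1$ and $W_2$ into four square pieces each. Write each correlated family as linear combinations of independent matrices, using a square root of $\rho$. The covariance rule becomes

$$\mathrm{Cov}(W^bg,W^{b'}g')=\sigma^2\rho(b,b')\,\mathbb E[gg'].$$

Propagate an independent standard Gaussian tangent $\mathbf v^0$ by the chain rule. This needs no transposes, and $\mathbb E|\mathbf v^b|^2=\mathbb E\|\partial\mathbf x^b/\partial\mathbf x^0\|_F^2$.

Every tangent vector fed to a matrix is linear in earlier tangent variables. By induction, all covariances between limiting tangent and forward variables vanish, so the two collections are independent. Equation (1) now follows from the identities

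$$\mathbb E[\mathrm{ReLU}(g)\mathrm{ReLU}(g')]=\tfrac12\kappa(r),\qquad \mathbb P(g>0,g'>0)=\tfrac12\kappa'(r)$$

for standard normals of correlation $r$.

Finally, the normalized squared norms are bounded by polynomials in the operator norms of the weights and the normalized input norms. All moments of these quantities are bounded uniformly in $d$, so the expectations also converge. ∎

### A.2 Positivity

For a centered Gaussian pair with fixed variances, the derivative of $\mathbb E[\phi(X)\phi(Y)]$ with respect to the covariance is $\mathbb E[\phi'(X)\phi'(Y)]$ (Price, 1958). Thus $\mathbb E[\phi(X)\phi(Y)]$ increases with the covariance, and it vanishes at covariance zero. By induction, every covariance in (1) is nonnegative.

Define

$$S_{bb'}=\mathbb EM_1^bM_1^{b'}-\mathbb EM_1^bM_2^{b'},$$

which is the covariance kernel of $(M_1^b-M_2^b)/\sqrt2$. Attention adds the same increment to every token, so

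$$D(b,b'):=\mathbb Ey_1^by_1^{b'}-\mathbb Ey_1^by_2^{b'}=D_0+\sum_{k<b,\ k'<b'}S_{kk'},\qquad D(b,b)=D_b.$$

If $D(b,b')\ge0$, then $S_{bb'}\ge0$ by monotonicity. Induction gives $S_{bb'}\ge0$ for all $b,b'$.

It follows that $Q_b$, $\mathscr J_b$ and $D(b,b')$ are nondecreasing in their indices. Since $|\phi|\le1$ and $f_b\ge c$, we also have

$$c(1+b)\le Q_b\le C(1+b)^2,\qquad Q_b\asymp\|y^b\|^2\asymp Q_{b+1},\qquad\|y^b-y^{b'}\|\le C|b-b'|.\tag{2}$$

A tangent started at a later block obeys the same recurrences with some nonnegative terms removed. Hence the APJN between any two blocks is at most $\mathscr J_B$.

### A.3 Gaussian Estimates

**Lemma A.1.** Let $(X,Y)$ be a centered Gaussian pair and $R\ge c$. In (i) and (ii), assume $\|X\|\asymp\|Y\|\asymp R$ and set $\Delta=\min_\lambda\|Y-\lambda X\|$.

(i) $\mathbb E[\phi'(X)\phi'(Y)]\asymp\dfrac1{R(1+\Delta)}$.

(ii) Let $0\le\gamma\le\mathbb EXY$. Lowering the covariance by $\gamma$ at fixed variances lowers $\mathbb E[\phi(X)\phi(Y)]$ by an amount between
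$$\frac{c\gamma}{R(1+\Delta+\sqrt\gamma)}\quad\text{and}\quad\frac{C\sqrt\gamma}{R}.$$

(iii) If $\|X\|,\|Y\|\ge R$, then $1-\|\phi(X)\|\le C/R$ and $\|\phi(X)-\phi(Y)\|^2\le C\big(\angle(X,Y)+1/R\big)$.

*Proof.* Let $\Sigma$ be the covariance matrix, and let $(a_1,a_2)$ be coordinates in an orthonormal eigenbasis. In these coordinates,

$$c\,\mathbf 1_{|a_1|,|a_2|\le1}\le\phi'(x)\phi'(y)\le Ce^{-c(|a_1|+|a_2|)}.$$

The coordinates are independent, so $\mathbb E[\phi'(X)\phi'(Y)]\asymp\det(I+\Sigma)^{-1/2}$. Part (i) follows from $\det(I+\Sigma)=1+\|X\|^2+\|Y\|^2+\|X\|^2\Delta^2$.

After the covariance is lowered by $\xi\le\gamma$, the determinant of the covariance matrix lies between $\|X\|\|Y\|\xi$ and $\|X\|^2\Delta^2+2\|X\|\|Y\|\xi$. Integrating Price's formula over $0\le\xi\le\gamma$ gives (ii).

The functions $1-\phi^2$ and $(\phi-\mathrm{sgn})^2$ are integrable, and the densities of $X$ and $Y$ are at most $C/R$. Together with $\|\mathrm{sgn}X-\mathrm{sgn}Y\|^2=\frac4\pi\angle(X,Y)$, this gives (iii). ∎

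Write $\varrho_{bb'}=\rho_1(b,b')\rho_2(b,b')$. For $b\le b'$, put $\Delta_{bb'}=\Delta_{b'b}=\min_\lambda\|y^{b'}-\lambda y^b\|$. If $Q_b\asymp Q_{b'}\asymp R^2$, then (1), part (ii) and $\frac12\le\kappa'\le1$ give

$$\frac{c\,\varrho_{bb'}\,\gamma}{R(1+\Delta_{bb'}+\sqrt\gamma)}\le S_{bb'}\le\frac{C\varrho_{bb'}\sqrt{D(b,b')}}{R}\qquad\text{for }0\le\gamma\le D(b,b').\tag{3}$$

### A.4 APJN Growth over an Interval

For an interval of blocks $I=[b_-,b_+)$, define

$$V(I)=\sum_{b,b'\in I}\varrho_{bb'}\,\mathbb E[\phi'(y^b)\phi'(y^{b'})].$$

**Lemma A.2.** Every admissible initialization satisfies $\mathscr J_{b_+}\ge\big(1+\frac m2V(I)\big)\mathscr J_{b_-}$. There is also a constant $c_0>0$ such that, if attention weights are independent across blocks and $V(I)\le c_0$, then $\mathscr J_{b_+}\le4\mathscr J_{b_-}$.

*Proof.* Positivity gives $\mathscr J_{b_+}\ge\mathscr J_{b_-}+\sum_{b,b'\in I}\mathbb E\dot M^b\dot M^{b'}$ and

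$$\mathscr J_{b_-}\le\mathbb Ew^bw^{b'}\le\mathscr J_{b_+}\qquad(b,b'\in I).$$

The first claim follows from (1).

Independent attention weights make the $\dot A^b$ orthogonal. Moreover,

$$\|\dot A^b\|^2\le\sigma_{OV}^2\,\mathbb E[\phi'(x^b)^2]\,\mathscr J_b\le C\,\mathbb E[\phi'(y^b)^2]\,\mathscr J_b.$$

Hence $\|v^{b_+}-v^{b_-}\|^2\le CV(I)\mathscr J_{b_+}$. Take $Cc_0\le1/4$ and apply the triangle inequality. ∎

## B Lower Bound on the APJN

We prove Result 3.2(a). Applying Lemma A.2 to single blocks and using (2) gives $\mathscr J_{b+1}\ge(1+c/(1+b))\mathscr J_b$. Therefore

$$\log\mathscr J_B\ge c\log B.\tag{4}$$

This settles the case $z\le\log^{-2}B$, so assume $z>\log^{-2}B$.

Divide the blocks into the intervals

$$I_j=\{0\le b<B:\ 4^j\le Q_b/q^0<4^{j+1}\}.$$

For a nonempty $I_j=[b_-,b_+)$, put

$$T=|I_j|,\qquad\Lambda_j^2=\sum_{b,b'\in I_j}\varrho_{bb'},\qquad g_j=\log(D_{b_+}/D_{b_-}).$$

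Empty intervals are omitted from all sums.

**1. Growth of token differences requires correlation.** The triangle inequality and (3) give

$$\big(\sqrt{D_{b_+}}-\sqrt{D_{b_-}}\big)^2\le\sum_{b,b'\in I_j}S_{bb'}\le C\,2^{-j}\Lambda_j^2\sqrt{D_{b_+}}.$$

After division by $\sqrt{D_{b_+}}$, the left side equals $4\sqrt{D_{b_-}}\sinh^2(g_j/4)$. Since $D_{b_-}\ge zq^04^j$, we obtain

$$2^{-j}\Lambda_j\ge c\,z^{1/4}g_j.\tag{5}$$

**2. Correlation amplifies the Jacobian at many lags.** Let $k=\lfloor j/2\rfloor$, and suppose first that $T\ge2^k$. For $0\le i\le k$, cut $I_j$ from the left into pieces of length $2^i$, allowing a shorter last piece. These partitions $\mathcal P_i$ are nested, and $|\mathcal P_i|\le2T2^{-i}$.

The matrix $\varrho$ is positive semidefinite by the Schur product theorem, so it is a Gram matrix. Cauchy–Schwarz gives

$$H_i:=2^{-i}\sum_{K\in\mathcal P_i}\ \sum_{b,b'\in K}\varrho_{bb'}\ \ge\ \frac{2^{-i}\Lambda_j^2}{|\mathcal P_i|}\ \ge\ \frac{\Lambda_j^2}{2T}.$$

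Also $H_0=T$. Two blocks in one piece of $\mathcal P_i$ satisfy $1+|b-b'|\le2^i$, so

$$\sum_{i=0}^k2^{-i}\,\mathbf 1\{b,b'\text{ lie in one piece of }\mathcal P_i\}\le\frac2{1+|b-b'|}.$$

By (2), $\Delta_{bb'}\le C|b-b'|$. Lemma A.1(i) and $\varrho_{bb'}\ge0$ now yield

$$\sum_{K\in\mathcal P_k}V(K)\ge c\,2^{-j}\sum_{i=0}^kH_i\ge c\,2^{-j}\Big(T+\frac{k\Lambda_j^2}{2T}\Big)\ge c\,2^{-j}\Lambda_j\sqrt k.$$

Each $K\in\mathcal P_k$ has $V(K)\le C4^k2^{-j}\le C$, so $\log(1+\frac m2V(K))\ge cV(K)$. Lemma A.2 then gives

$$\log\frac{\mathscr J_{b_+}}{\mathscr J_{b_-}}\ge c\sqrt{\lfloor j/2\rfloor}\,\big(2^{-j}\Lambda_j-2^{-j/2}\big).\tag{6}$$

If instead $T<2^k$, then $\Lambda_j\le T\le2^{j/2}$. The right side of (6) is then nonpositive, so (6) holds in this case too.

**3. Summation.** Let $j_0=\lfloor\frac14\log_2B\rfloor$. For large $B$, (2) shows that $Q_b$ first reaches $4^{j_0}q^0$ at some $b<B$, and that $D_b\le Q_b\le C\sqrt B$ there. At the output, $D_B\ge zQ_B\ge cB/\log^2B$. Thus $\sum_{j\ge j_0}g_j\ge\frac13\log B$ for large $B$.

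Summing (6) over $j\ge j_0$ and using (5),

$$\log\mathscr J_B\ge c\,z^{1/4}\log^{3/2}B-C.$$

Together with (4), this proves Result 3.2(a) for all $z\le1$. Taking $z=\min_bz_b$ gives the converse in Result 3.3. ∎

## C Construction of the Initializations

Attention weights are independent across blocks throughout this section.

### C.1 Independent $W_1$

If $W_1$ is independent across blocks, then $\varrho$ and $S$ are diagonal and the tangent increments are orthogonal. Equations (1) and (3), with $D_b\ge D_0>0$, give

$$\log\frac{\mathscr J_{b+1}}{\mathscr J_b}\asymp Q_b^{-1/2},\qquad D_{b+1}-D_b\asymp\sqrt{D_b/Q_b}.$$

The second relation implies $\sqrt{D_{b+1}}-\sqrt{D_b}\asymp Q_b^{-1/2}$.

For fully independent blocks, the forward increments are orthogonal as well. We recover the known subcritical behavior:

$$Q_b\asymp1+b,\qquad\log\mathscr J_b\asymp\sqrt b,\qquad z_b\ge c.\tag{7}$$

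If all blocks share $W_2$, then $\mathbb EM^bM^{b'}\ge c$ for all $b,b'$. This gives $Q_b\asymp(1+b)^2$, $\log\mathscr J_B\asymp\log B$ and $D_B\asymp\log^2B$, as claimed in Section 3.1.

### C.2 Definition of a Stage

Set $N=\lceil\sqrt{\log B}\,\rceil$, with $B$ large. Let $\delta\in(0,\frac14)$ be a constant to be chosen. Suppose the first $b_0\le B$ blocks have been initialized admissibly and

$$R:=\sqrt{Q_{b_0}}\ge2\delta^{-2}N^2.$$

A *stage with parameter* $\theta\in[N^{-2},1]$ specifies the later blocks, which we index by $t=b-b_0\ge0$. Put

$$\nu=\frac1{N\sqrt{2\theta}},\qquad R_t=R+\nu t,\qquad\varepsilon=\delta^2\theta^2\nu,\qquad\tau_t=\lceil\varepsilon R_t\rceil.$$

These parameters satisfy

$$\nu^2\le\tfrac12,\qquad\theta R\ge\delta^{-2},\qquad\nu^{-1}\le\delta^2\theta R,\qquad\tau_t\le\delta R_t,\qquad\varepsilon^{-1/2}\le2N^2/\delta.\tag{8}$$

Partition the indices into consecutive *runs*, where a run starting at $t$ has length $\tau_t$. Let $r(t)$ be the run containing $t$. Draw fresh independent matrices $U_1,U_2,G,G_1,G_2,\dots$, with $U_1$ distributed as $W_1$ and the others as $W_2$.

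- If $N$ divides $t$, the block is *tied*. It uses $(W_1,W_2)=(U_1,U_2)$.
- Otherwise the block is a *carrier*. It uses a fresh $W_1$ and $W_2=\nu G+\sqrt{1-\nu^2}\,G_{r(t)}$.

This initialization is admissible. For the analysis we let the stage continue indefinitely, since later blocks do not affect earlier ones.

**Proposition C.1.** For a sufficiently small constant $\delta$ and all large $B$, a stage satisfies the following for $0\le t\le B$:

(a) $Q_{b_0+t}\asymp R_t^2$;

(b) $z_{b_0+t}\ge c\,\theta^2\min\big\{1,\ z_{b_0}(1+\theta R_t/R)^{1/2}\big\}$;

(c) $\log(\mathscr J_{b_0+t}/\mathscr J_{b_0})\le C+CN\sqrt\theta\,\log(R_t/R)$.

The next three subsections prove this, with all block indices measured from $b_0$. Constants $c,C$ are independent of $\delta$ until $\delta$ is fixed in Appendix C.5.

### C.3 Norm and Direction of the Residual Stream

By (1) and $\kappa(0)=1/\pi$, the carrier increments of token $1$ can be represented as

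$$M^t=\beta f_t\Big(\nu Z+\sqrt{1-\nu^2}\,Z_{r(t)}+\sqrt{\pi-1}\,\xi_t\Big),\qquad\beta=\sqrt{m/\pi}.\tag{9}$$

Here $Z$, the $Z_r$ and the $\xi_t$ are independent standard normals. They are independent of the starting state $X$ of the stage, the attention increments and the tied increments.

Denote the tied increments by $u_t$. Since $\kappa(r)\ge r$,

$$\|u_t\|^2\le m,\qquad\|u_t-u_{t'}\|^2\le m\|\phi(y^t)-\phi(y^{t'})\|^2.\tag{10}$$

**1. The norm.** The vector $y^t$ has the orthogonal component $X$, of norm $R$. Its coefficient along $Z$ is at least $c\nu(t-1)$. Hence $\|y^t\|\ge cR_t$, and Lemma A.1(iii) gives $1-f_t\le C/R$.

The coefficient along $Z$ therefore differs from $\beta\nu(1-1/N)t$ by at most $CR_t/R\le C\delta\theta R_t$. The terms involving $Z_r$, $\xi$ and attention have total variance at most

$$C(t+1)\tau_t\le C\frac{R_t}\nu(1+\varepsilon R_t)\le C\delta^2(\theta RR_t+\theta^2R_t^2),$$

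where we used (8). Consequently,

$$y^t=X+\beta\nu(1-1/N)\,tZ+\sum_{s<t,\ N\mid s}u_s+\mathcal E_t,\qquad\|\mathcal E_t\|\le C\delta(R+\theta R_t).\tag{11}$$

Since $1/N\le\sqrt2\,\nu$, this gives $\|y^t\|\le CR_t$. Part (a) follows, for all $t\ge0$.

**2. The direction.** Fix a tied index $T$ with $R_T\ge R/\theta$. Define

$$g=\beta\nu(1-1/N)Z+u_T/N,\qquad e=\max_{0\le t\le T}\|y^t-tg\|.$$

Then $\|g\|\asymp\nu$ and $e\ge R\ge1$. For $t\le T$,

$$\angle(y^t,g)\le\pi e/\|y^t\|\le Ce/R_t.$$

Indeed, the first inequality is trivial if $e\ge\|y^t\|$. Otherwise the angle is acute and its sine is at most $e/\|y^t\|$.

By (10) and Lemma A.1(iii), every tied $t\le T$ satisfies $\|u_t-u_T\|\le C\sqrt{e/R_t}$. In addition,

$$\sum_{t<T,\ N\mid t}R_t^{-1/2}\le R^{-1/2}+\frac{2\sqrt{R_T}}{\nu N}\le C\sqrt{\theta R_T}.$$

Subtracting $tg$ from (11) therefore gives

$$e\le C\theta R_T+C\sqrt{e\,\theta R_T},$$

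and so $e\le C\theta R_T$.

Now let $t\le t'\le T$ with $R_t\ge R_T/3$. For tied $s\in[t,t')$ we have $\|u_s-u_T\|\le C\sqrt\theta$. Use (11) again, together with $\sqrt\theta/N=\sqrt2\,\theta\nu$ and $\delta\theta R_T\ge1$:

$$\|y^{t'}-y^t-(t'-t)g\|\le C\theta\big(\delta R_T+\nu(t'-t)\big).$$

The distance from $g$ to the line $\mathbb Ry^t$ is at most $\|g\|\,\angle(y^t,g)\le C\nu\theta$. Hence

$$\Delta_{tt'}\le C\theta\big(\delta R_T+\nu(t'-t)\big).\tag{12}$$

### C.4 Token Separation

Suppose $R_{t_1}\ge R/\theta$, and let $t_2$ be the first index with $R_{t_2}\ge2R_{t_1}$. Choose a tied $T\in[t_2,t_2+N)$. Then $R_T\le3R_{t_1}$, so (12) applies throughout $[t_1,t_2)$.

This interval contains $K\asymp\sqrt\theta\,R_{t_1}$ tied blocks. Set $\gamma=\min\{D_{t_1},\delta^2\theta^2R_{t_1}^2\}$. For the $k$-th and $k'$-th of these blocks, (12) gives

$$1+\Delta+\sqrt\gamma\le C\theta R_{t_1}\big(\delta+|k-k'|/K\big).$$

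Every such pair has $\varrho=1$. Summing (3) over these pairs,

$$D_{t_2}\ge\frac{c\gamma}{K^2}\sum_{k,k'=1}^K\frac1{\delta+|k-k'|/K}\ge c\gamma\int_0^{1/2}\frac{dx}{\delta+x}\ge c\gamma\log\frac1{2\delta}.$$

Take $\delta$ small enough that the right side is at least $18\gamma$. With $\omega_t=D_t/R_t^2$, we obtain

$$\omega_{t_2}\ge2\min\{\omega_{t_1},\delta^2\theta^2\}.\tag{13}$$

Let $t^{(0)}$ be the first index with $R_t\ge R/\theta$, and let $t^{(j+1)}$ be the first with $R_t\ge2R_{t^{(j)}}$. For $t\le t^{(0)}$ we have $R_t\le2R/\theta$, so monotonicity of $D_t$ gives $\omega_t\ge\theta^2\omega_0/4$. Iterating (13) gives

$$\omega_{t^{(j)}}\ge\theta^2\min\{2^j\omega_0/4,\ \delta^2\}.$$

For $t^{(j)}\le t\le t^{(j+1)}$, we have $\omega_t\ge\omega_{t^{(j)}}/9$ and $\theta R_t/R\le2\cdot3^{j+1}$. The latter implies $(1+\theta R_t/R)^{1/2}\le C2^j$. Finally, $\omega_0$ is the separation at the start of the stage, and by (a) the separation at index $t$ is comparable to $\omega_t$. This proves (b).

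### C.5 APJN

**1. Tied blocks see different residual streams.** Let $t<t'$ be tied, with $k=t'-t\le\delta R_t$. The interval $[t,t')$ contains at least $k/2$ carriers and meets at most $2+k/\tau_t$ runs. Let $\Pi$ be the orthogonal projection onto the span of the variables $Z_r$ of these runs. By (9) and Cauchy–Schwarz,

$$\|\Pi(y^{t'}-y^t)\|^2\ge\frac{ck^2}{2+k/\tau_t}\ge c\,k\min\{k,\tau_t\}.$$

Only the run containing $t$ contributes to $\Pi y^t$, so $\|\Pi y^t\|\le C\tau_t$. By (2), the minimizer of $\|y^{t'}-y^t-\lambda y^t\|$ satisfies $|\lambda|\le Ck/R_t$. Projecting the minimizing vector gives

$$\Delta_{tt'}\ge c\sqrt{k\min\{k,\tau_t\}}-Ck\tau_t/R_t.$$

Both $k$ and $\tau_t$ are at most $\delta R_t$, so the last term is at most $C\delta\min\{k,\tau_t\}$. For small $\delta$,

$$\Delta_{tt'}\ge c\sqrt{k\min\{k,\tau_t\}}.\tag{14}$$

We now fix $\delta$ so that (13) and (14) hold. Constants may depend on it from here on.

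**2. Summation.** Let $I$ be an interval starting at $t\le B$ with $|I|\le\delta R_t$. Off the diagonal, $\varrho$ is nonzero only for pairs of tied blocks. If $I$ contains such a pair, it contains at most $2|I|/N$ tied blocks. Lemma A.1(i) and (14) give

$$
\begin{aligned}
V(I)&\le\frac{C|I|}{R_t}\bigg[1+\frac1N\sum_{1\le j\le R_t/N}\Big(\frac1{jN}+\frac1{\sqrt{jN\varepsilon R_t}}\Big)\bigg]\\
&\le\frac{C|I|}{R_t}\bigg[1+\frac{\log R_t+\varepsilon^{-1/2}}{N^2}\bigg]\le\frac{C|I|}{R_t}.
\end{aligned}
$$

The last step uses (8), $R_t\le CB$ and $N^2\ge\log B$.

Choose a small constant $\eta>0$. For large $B$ we have $\eta R\ge1$, and an interval of length $\lceil\eta R_t\rceil$ starting at $t$ has $V(I)\le c_0$. By Lemma A.2, it multiplies the APJN by at most $4$. It also multiplies $R_t$ by at least $1+\eta\nu$.

At most $1+C\nu^{-1}\log(R_t/R)$ consecutive intervals of this kind cover $[0,t)$. Since $\nu^{-1}=N\sqrt{2\theta}$, this proves (c) and completes Proposition C.1. ∎

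### C.6 Proof of Result 3.2(b)

Begin with $b_0=\lceil C_1N^4\rceil$ independent blocks, where $C_1$ is large enough that $\sqrt{Q_{b_0}}\ge2\delta^{-2}N^2$. By (7), these blocks have $z_b\ge c$ and contribute at most $C\log B$ to $\log\mathscr J$.

Initialize all remaining blocks as one stage with parameter $\theta$. By Proposition C.1, there is a constant $z_*\in(0,1]$ such that

$$\min_{b\le B}z_b\ge z_*\theta^2,\qquad\log\mathscr J_B\le C\log B+CN\sqrt\theta\,\log B.$$

For $0\le z\le z_*$, take $\theta=\max\{N^{-2},\sqrt{z/z_*}\}$. Then $\min_bz_b\ge z$ and $N\sqrt\theta\le1+Cz^{1/4}\sqrt{\log B}$, which gives the stated bound. ∎

### C.7 Proof of Result 3.3

Use the same independent initial blocks. Follow them with a stage with $\theta=N^{-2}$, up to block $b_1=\lfloor B/N^9\rfloor$. This stage has $\nu=1/\sqrt2$, so for large $B$ Proposition C.1 gives

$$\sqrt{Q_{b_1}}\asymp B/N^9,\qquad\min_{b\le b_1}z_b\ge cN^{-4},\qquad\log\mathscr J_{b_1}\le C\log B.$$

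In particular $\sqrt{Q_{b_1}}\ge2\delta^{-2}N^2$, so we may initialize the remaining blocks as a second stage with $\theta=1$. It has $\nu\asymp1/N$, and at the output $R_t/R\asymp N^8$.

By Proposition C.1(b), the separation stays above $cN^{-4}\asymp\log^{-2}B$ throughout this stage, and

$$z_B\ge c\min\{1,\ N^{-4}\cdot N^4\}=c.$$

By Proposition C.1(c), the stage adds at most $CN\log N\le C\log B$ to $\log\mathscr J$. Hence $\mathscr J_B\le B^C$. The converse was proved in Appendix B. ∎
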